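# On Finite Problems, the Value Estimates of On-Policy Learning with Neural Networks Converge to a Region

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA(0) and V(0) cannot diverge when the function approximator is linear, but they can when it is an arbitrary smooth function. This paper shows that, on problems with finitely many states and actions, standard neural networks are on the stable side. Suppose the approximator is locally Lipschitz and definable in an o-minimal structure, as is every finite network of ReLU, logistic, tanh and softmax units. Then under the continuous-time mean dynamics the value estimates converge to a bounded region which does not depend on the initial weights. The policy may switch arbitrarily within a finite set of terminating, fully exploring policies. For logistic or tanh networks of any size with a linear output, the same holds with probability 1 for the stochastic algorithms, with end-of-trajectory updates and learning rates such as $1/j$. No projection or regularization is needed. The radius of the region is not explicit.

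## 1 Introduction

Gordon [1] proved that trajectory-based SARSA(0) and V(0) converge to a bounded region when the approximator is linear. Later work has described the linear case in more detail [2, 3]. However, as Gordon pointed out, his theorem does not reach neural networks like the one in TD-Gammon [4]. Nor can it hold for all approximators. Tsitsiklis and Van Roy [5] gave a three-state chain and a spiral-shaped family of value functions on which the mean dynamics of TD(0) diverge.

Positive results for nonlinear approximators have therefore come with extra hypotheses. These include a reversible chain [6], a very wide or nearly linear network [7, 8], a mean-field limit with injected noise [9], projection of the weights [10], and normalization with weight decay [11]. The closest result is due to Brandfonbrener and Bruna [12]. For one fixed policy and a homogeneous approximator, they bound the $\liminf$ of the norm of the value estimates under the mean dynamics. They bound the $\limsup$ only under an additional bi-Hölder condition, and leave the general case open.

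We show that the relevant property of the spiral is that it winds infinitely often. A function built from finitely many arithmetic operations, comparisons and exponentials cannot do so, and this turns out to be enough for stability on finite problems. Theorem 1 bounds the $\limsup$ under the mean dynamics for every locally Lipschitz approximator of this kind, and allows the policy to change. Theorem 2 gives convergence to a region with probability 1, under a condition on the learning rates somewhat stronger than the usual one. It covers logistic and tanh networks with a linear output and no change to the update. It also covers other smooth definable networks of polynomial growth if the steps are damped.

The results have two limitations. First, the region is one of value estimates, not of weights. This is unavoidable: a single logistic unit trained toward the constant reward 1 sends its weight to infinity. (When the output is squashed, as it was in TD-Gammon, the estimates are trivially bounded. The interesting case is an unbounded output.) Second, the radius depends on the network and on the problem, and we do not compute it. The results rule out divergence but do not promise a good policy.

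O-minimality is an established tool for gradient and subgradient flows [13, 14], where the objective serves as a Lyapunov function. The TD update has no objective, so we need a different argument. The hypothesis of our key lemma is a coarse version of the conservativity of Bolte and Pauwels [15]. Its proof uses a monotonicity trick of Gromov [16], and an induction on dimension in the spirit of Mostowski's Lipschitz stratifications [17].

## 2 The algorithms

Fix a finite episodic Markov decision process whose rewards have finite variance. Discounting can be modelled by termination. Let $i=1,\dots,n$ index the states in the case of V(0), and the state-action pairs in the case of SARSA(0). The approximator is a map $F:\mathbb R^m\to\mathbb R^n$ from weights to value estimates. The estimate at the terminal state is 0.

Let $\Pi$ be a finite set of stationary policies. We assume that each one terminates with probability 1 and visits every index with positive probability. The $\epsilon$-greedy policies in the setting of [1] are an example. In a two-player game, a policy means a pair of strategies.

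Before trajectory $j$ a policy in $\Pi$ is chosen, by any rule which depends on the past. If the trajectory visits $i_0,\dots,i_{H-1}$ and then terminates, with rewards $r_0,\dots,r_{H-1}$, the update direction is

$$G_j=\sum_{k=0}^{H-1}\big(r_k+F_{i_{k+1}}(w_j)-F_{i_k}(w_j)\big)\nabla F_{i_k}(w_j).$$

Under policy $\pi$ its mean is $DF(w_j)^{\mathrm T}(b_\pi-A_\pi F(w_j))$. Here $A_\pi=D_\pi(I-T_\pi)$, where $T_\pi$ is the transition matrix and $D_\pi$ is the diagonal matrix of expected visit counts. The vector $b_\pi$ is $D_\pi$ times the expected rewards. The matrix $A_\pi$ is positive definite [18], since

$$v^{\mathrm T}A_\pi v=\tfrac12E\Big(v_{i_0}^2+\sum_{k<H}(v_{i_k}-v_{i_{k+1}})^2\Big),$$

where $v$ is 0 at the terminal state. So there are $\mu,\beta>0$ such that every pair $(A_\pi,b_\pi)$ satisfies

$$v^{\mathrm T}Av\ge2\mu|v|^2\ \text{ for all }v,\qquad \|A\|\le1/\mu,\qquad |b|\le\mu\beta. \tag{1}$$

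By the *mean dynamics* we mean the differential inclusion

$$w'\in\operatorname{conv}\{J^{\mathrm T}(b-AF(w))\}+\{e:|e|\le\beta^2(1+|w|)^{-2}\}. \tag{2}$$

The pair $(A,b)$ ranges over everything allowed by (1). The $i$th row of $J$ ranges over the Clarke subgradients of $F_i$ at $w$, so $J=DF(w)$ if $F$ is continuously differentiable. A solution is a locally Lipschitz curve which satisfies (2) almost everywhere. The inclusion allows arbitrary switching and chattering between policies. The small term $e$ will absorb the sampling noise.

A set or function is *definable* if it belongs to a fixed o-minimal structure on the real field which contains the exponential function. Wilkie [19] proved that the first-order formulas in $+,\times,<,\exp$ and real constants give such a structure. Hence every finite network of ReLU, logistic, tanh, softmax and layer-normalization units is definable. The error function, and so GELU, may be added as well [20].

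We use three standard facts [21].

- **(D1)** In a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals between boundedly many points. So if the family is uniformly bounded, then so are the integrals $\int|f'|$.
- **(D2)** A point can be chosen definably from each nonempty member of a definable family of sets.
- **(D3)** Definable sets can be partitioned, uniformly in parameters, into finitely many $C^2$ cells on which given definable functions are $C^2$. Taking the closure of a definable set adds a set of lower dimension.

Finally, call a definable function $N(e,\dot e)\in[0,\infty]$ of a point and a velocity a *gauge* on a definable set $E$ if, for each definable family of curves $e(s)$ in $E$, the integrals $\int N(e(s),e'(s))\,ds$ are uniformly bounded. The curves may have jumps, which are ignored. By (D1), the speed of any bounded definable quantity is a gauge.

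## 3 The result

Here is the intuition. Write $\rho=\log|F|$. When $|F|$ is large, the mean update is gradient descent on $\rho$ plus a force which tries to turn the unit vector $F/|F|$. The spiral diverges because the turning force does an unbounded amount of work. Along a definable curve it can do only a bounded amount.

Learning trajectories are not definable, and they may circle forever. But we will show that each piece of a trajectory obeys a definable inequality. If $\rho$ could climb very far, these inequalities would fail along some definable curve.

**Theorem 1** *Let $F$ be locally Lipschitz and definable. There are constants $C\ge1$ and $R$, depending only on $F$ and $\mu$, such that every solution of (2) on an interval $[0,t_\infty)$ has the following properties.*

*(a) $|F(w(t))|\le C\max(|F(w(s))|,\beta)$ whenever $s\le t$.*

*(b) $|w(t)-w(0)|=O(\sqrt t)$. In particular the weights cannot escape in finite time.*

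*(c) If $t_\infty=\infty$, then $\limsup_{t\to\infty}|F(w(t))|\le\max(R,C\beta)$.*

PROOF: *Changing time.* Where $F\ne0$, put $\rho=\log|F|$ and $\phi=F/|F|$, and let

$$\mathcal D(w)=\operatorname{conv}\{-J^{\mathrm T}u/|F|:\ u\cdot\phi=1,\ |u|\le1+\mu^{-2}\}+\{e:|e|\le\mu^{-1}(1+|w|)^{-2}\}.$$

Along any absolutely continuous curve, at almost every time, $Jw'=(F\circ w)'$ for all admissible $J$ [14, Theorem 5.8]. Also $(F\circ w)'=|F|(\rho'\phi+\phi')$. So every $\xi\in\mathcal D(w)$ satisfies

$$|\xi\cdot w'+\rho'|\le(1+\mu^{-2})|\phi'|+\mu^{-1}|w'|(1+|w|)^{-2}. \tag{3}$$

The right side has bounded integrals on each definable family of curves. This follows from (D1), applied to $\phi$ and to the functions $w_i/(1+|w_i|)$.

Suppose $|F|\ge\beta$ and put $g=AF-b$. By (1),

$$\mu|F|^2\le g\cdot F\le(\mu+1/\mu)|F|^2.$$

Taking $u=|F|g/(g\cdot F)$ shows that each velocity allowed by (2) is an element of $\mathcal D(w)$ times a scalar between these two bounds. By (D2) the scalar can be chosen measurably. So, while $|F|\ge\beta$, we may change time and assume that $w'\in\mathcal D(w)$.

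*Two inequalities.* We apply Lemma 1, below, with parameter $p=(h,K)$, where $K\ge1$. Put $f=(\rho-h)/K$. Let $\Lambda$ consist of the quadruples

$$\big(p,\ w,\ (1,f)/K,\ \xi/K\big)\quad\text{with }|f|\le1,\ \xi\in\mathcal D(w).$$

The hypothesis of the lemma holds by (3) and (D1), because along a curve in $\Lambda$

$$(h'+fK'+\xi\cdot w')/K=(\xi\cdot w'+\rho')/K-f'.$$

Consider a piece of our solution which has duration $t$ and satisfies $|\rho-h|\le K$. Slowed down by the factor $K$, it is a path of $\Lambda$. Write $\Delta$ for the change of a quantity over the piece. The lemma gives a constant $C_0$ and a gauge $N$ such that

$$|\Delta w|^2\le C_0Kt \tag{4}$$

and, if the piece lies in the ball $B(c,\ell)$, then for all numbers $\dot h,\dot K,\dot\ell$,

$$\Big|\dot h\,t+\dot K\!\int\! f+\frac{\dot\ell}{2\ell}\,\Delta|w-c|^2\Big|\le N(h,K,c,\ell;\,\dot h,\dot K,0,\dot\ell)\,(Kt+\ell^2). \tag{5}$$

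*Part (a).* Call a time interval a *climb of size $K$* if $\rho$ is smallest at its start, largest at its end, and increases by $K$. Call it *high* if the time average of $\rho$ is at least the midpoint of its range, and *low* otherwise.

Suppose $I_0$ is a climb of size $4^k$. We define nested climbs $I_i$ of size $K_i=4^{k-i}$. If $I_i$ is high, $I_{i+1}$ is its initial part, up to the first time that $\rho$ has gained $K_i/4$. If $I_i$ is low, $I_{i+1}$ is its final part, from the last time that $\rho$ is $K_i/4$ below its final value. Choose $t_*\in I_k$, and put $c=w(t_*)$ and $h=\rho(c)$.

Let $I_i$ be high, with $i<k$. Before $t_*$, $\rho$ stays in the bottom quarter of its range. So on the part of $I_i$ after $t_*$, the average of $\rho-h$ is at least $K_i/4$. On this part $\Delta|w-c|^2\ge0$, since it starts at $c$. Symmetrically, if $I_i$ is low, then on the part before $t_*$ the average is at most $-K_i/4$ and $\Delta|w-c|^2\le0$.

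In either case let $\tau_i$ be the duration of this part, and let $\ell_i=\sqrt{C_0K_i\tau_i}$. By (4) the part lies in $B(c,\ell_i)$. Use (5) with $\dot h=0$, $\dot K=K=K_i$ and $\dot\ell\ge0$. The two terms on the left have the same sign. So $(\log K_i,\ell_i)$ belongs to the definable set

$$E_{h,c}=\{(s,\ell):N(h,e^s,c,\ell;\,0,e^s,0,\dot\ell)\ge\kappa\text{ for all }\dot\ell\ge0\},\qquad \kappa=\frac1{4(1+C_0)}.$$

At least $k/2$ of the climbs are of the same kind. They give points of $E_{h,c}$ which are increasing in both coordinates and more than 1 apart in $s$.

By (D1) and (D3), $E_{h,c}$ is a union of at most $B$ cells, where $B$ does not depend on $h$ or $c$. Each cell lies in a vertical line, or is the graph of a monotone function, or is the band between two such graphs. (The upper one may be $+\infty$.) If $k>2B$, some cell contains two of our points, $(s_-,\ell_-)$ and $(s_+,\ell_+)$, with $s_+-s_-\ge k/(2B)-1$.

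This cell contains the graph of a nondecreasing function on $[s_-,s_+]$:

- If the cell is a graph, use that graph.
- If its lower boundary is nonincreasing, use the constant $\ell_-$.
- If its upper boundary is nonincreasing or infinite, use the constant $\ell_+$.
- Otherwise use the average of the two boundaries.

These curves come from finitely many definable families, and $N\ge\kappa$ along them. Since $N$ is a gauge, $s_+-s_-$ is bounded, and therefore so is $k$.

Thus $\rho$ can increase by at most a constant $\log C$ during any interval on which $|F|\ge\beta$. Apply this from time $s$, or from the last time in $[s,t]$ at which $|F|=\beta$, to obtain (a).

*Part (b).* Here we use the original time. By (a), the solution stays in a set $\{|F|\le B'\}$. Along a curve in this set, each velocity $\xi$ allowed by (2) has $|\xi\cdot w'|$ at most a constant times $|(F\circ w)'|+|w'|(1+|w|)^{-2}$. So Lemma 1(a) applies, with no parameter, and gives (b).

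*Part (c).* If $\liminf|F|\le\beta$, use (a). Otherwise write $e^h=\liminf|F|$ and $K=1+\log C$. From some time on, $|F|\ge\beta$ and $|\rho-h|\le K$, and the changed time tends to infinity.

By (4), for all large $t$ the piece of duration $t$ starting from that time lies in $B(0,\ell)$, where $\ell=2\sqrt{C_0Kt}$. So (5) gives

$$N(h,K,0,\ell;\,1,0,0,0)\ge\frac1{K(1+4C_0)}\quad\text{for all large }\ell.$$

The set of all $h$ with this property is definable and does not depend on the solution. The integral of $N$ over $h$ is bounded uniformly in $\ell$, so by Fatou's lemma the set has finite measure. A definable subset of the line is a finite union of points and intervals, so the set has an upper bound $h_0$. By (a) we may take $R=Ce^{h_0}$. $\square$

For the stochastic algorithms, fix learning rates $\alpha_j>0$ and put $t_j=1+\sum_{i<j}\alpha_i$. We assume

$$t_j\to\infty,\qquad \sum_j\alpha_j^2t_j^k<\infty\ \text{ for every }k. \tag{6}$$

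This holds for $\alpha_j=a/(j+j_0)$, with any $a,j_0>0$.

**Theorem 2** *In the setting of Section 2, assume (6) and one of the following.*

*(i) $F$ is a layered feedforward network with logistic or tanh hidden units and a linear output unit, and $w_{j+1}=w_j+\alpha_jG_j$.*

*(ii) $F$ is $C^2$ and definable, $F$ and its first two derivatives are $O((1+|w|)^q)$, and $w_{j+1}=w_j+\alpha_j(1+|w_j|)^{-2q}G_j$.*

*Then there is a bounded region, depending only on $F$, the decision process and $\Pi$, to which $F(w_j)$ converges with probability 1 from any initial weights.*

PROOF: We first show that $|w_j|$ is almost surely bounded by a polynomial in $t_j$. Let $Y_j$ be the length of trajectory $j$ plus the sum of its absolute rewards. Trajectory lengths have geometric tails, so the conditional second moments of $Y_j$ are bounded. Since $\sum\alpha_j/t_{j+1}^2\le1$, the sum $\sum\alpha_jY_j/t_{j+1}^2$ is almost surely finite. Hence

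$$\sum_{i<j}\alpha_iY_i=O(t_j^2). \tag{7}$$

In case (ii) each step has length $O(\alpha_jY_j)$, so (7) gives the claim.

In case (i), let $a_j$ be the weights of the output unit, including its bias. The corresponding part of $G_j$ has norm $O(Y_j(1+|a_j|))$. Its inner product with $a_j$ has conditional mean $F\cdot(b_\pi-A_\pi F)$, which (1) bounds above by a constant. So $X_j=(1+|a_j|^2)/t_j^2$ satisfies

$$E(X_{j+1}\mid\text{past})\le(1+O(\alpha_j^2))X_j+O(\alpha_j/t_{j+1}^2).$$

Both error terms are summable, so $X_j$ is almost surely bounded by the Robbins–Siegmund theorem [22].

The part of $G_j$ belonging to a hidden layer is at most $Y_j$ times a polynomial in the norms of the *later* layers. This is because the activations and their derivatives are bounded. Working backward through the layers with (7) proves the claim. In case (i), too, $F$ and its first two derivatives have polynomial growth.

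Now let $\bar\alpha_j\le\alpha_j$ be the factor which multiplies $G_j$ in the update. Write

$$G_j=f_j(w_j)+\varepsilon_j,\qquad f_j(w)=DF(w)^{\mathrm T}(b_\pi-A_\pi F(w)),$$

where $\pi$ is the current policy. The conditional variance of $\varepsilon_j$ is at most a polynomial in $|w_j|$. By (6), for each $k$ the martingale $\sum\bar\alpha_jt_j^k\varepsilon_j$ has summable conditional variances, and so converges almost surely. Summation by parts then shows that $m_j=\sum_{i\ge j}\bar\alpha_i\varepsilon_i$ is $o(t_j^{-k})$ for every $k$.

The points $z_j=w_j+m_j$ satisfy $z_{j+1}=z_j+\bar\alpha_jf_j(w_j)$. Join them by line segments of duration $\bar\alpha_j$ to form a curve $z$. By (6), $\alpha_j=o(t_j^{-k})$ for every $k$. So on segment $j$ the quantities

$$|z-w_j|,\qquad |z'-f_j(z)|,\qquad |F(z)-F(w_j)|$$

are all $o(t_j^{-k})$ for every $k$. It follows that $z$ is eventually a solution of (2).

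If $\sum\bar\alpha_j$ were finite, Theorem 1(b) would make the weights bounded, contradicting $\sum\alpha_j=\infty$. So Theorem 1(c) applies, and $\limsup|F(w_j)|\le\max(R,C\beta)$. $\square$

## 4 The key lemma

In this section $C$ denotes a constant which may change from line to line. Balls are closed, and the distance to the empty set is infinite. Dotted letters are arbitrary velocities, unrelated to the time along a path.

Let $\Lambda$ be a definable set of quadruples $(p,x,\omega,\xi)$, where $x,\xi\in\mathbb R^m$ and $\omega$ has the same dimension as $p$. A *path* with parameter $p$ and duration $\tau$ is a Lipschitz curve $x:[0,\tau]\to\mathbb R^m$, together with an integrable $\omega(t)$, such that $(p,x(t),\omega(t),x'(t))\in\Lambda$ almost everywhere.

A *box* is a triple $P=(p,c,\ell)$ with $\ell>0$. For a path with parameter $p$, define

$$W(P,\dot P)=\int_0^\tau\omega\cdot\dot p\,dt+\Delta\Big(\dot c\cdot x+\frac{\dot\ell}{2\ell}|x-c|^2\Big).$$

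This quantity is additive when paths are concatenated.

**Lemma 1** *Suppose $|\omega\cdot\dot p+\xi\cdot\dot x|$ is a gauge on $\Lambda$. Then there are a constant $C_0$ and a gauge $N$ on the set of boxes such that*

*(a) every path satisfies $|\Delta x|^2\le C_0\tau$;*

*(b) every path in $B(c,\ell)$ satisfies $|W(P,\dot P)|\le N(P,\dot P)(\tau+\ell^2)$ for all $\dot P$.*

PROOF: We prove the inequalities for paths which avoid an exceptional set, and then remove that set one piece at a time. Lemmas 2–4 appear below.

Let $f_i(p,x)$ be the supremum of $|\xi_i|$ over the points of $\Lambda$ with the given $p$ and $x$, or 0 if there are none. By (D2) and the hypothesis, a segment parallel to axis $i$ on which $f_i>\theta$ has length at most $C/\theta$. So Lemma 3 gives a definable family of sets $Z_p$ with

$$|\xi|\le C/\operatorname{dist}(x,Z_p)\quad\text{on }\Lambda. \tag{8}$$

It is convenient if paths never touch $Z_p$. To arrange this, adjoin a coordinate $x_0$ with $\xi_0=0$, and keep only the points with $x_0>0$ and $x_0|\xi|\le1$. Place $Z_p$ in the hyperplane $x_0=0$. The hypothesis and (8) remain true. An old path in $B(c,\ell)$ lifts, with a small constant $x_0$, to a path in $B((0,c),2\ell)$ with the same $W$. So it is enough to treat the new $\Lambda$.

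Call a definable family $Z$ of subsets of this hyperplane *$\epsilon$-sufficient* if there are a constant $C$ and a gauge $N$ with the following property. Every path in $B(c,\ell)$ which stays at distance at least $\epsilon\ell$ from $Z_p$ satisfies

- **(S1)** $\tau\ge\ell^2/C$ if $|\Delta x|\ge\ell$;
- **(S2)** $|W(P,\dot P)|\le N(P,\dot P)(\tau+\ell^2)$ for all $\dot P$.

The family in (8) is 1-sufficient. The paths concerned have speed at most $C/\ell$, which gives (S1). For (S2), take

$$N(P,\dot P)=\sup\{|\omega\cdot\dot p+\xi\cdot(\dot c+\dot\ell y)|:\ |y|\le1,\ (p,c+\ell y,\omega,\xi)\in\Lambda,\ \ell|\xi|\le C\}.$$

With $x=c+\ell y$, the expression inside is at most $|\omega\cdot\dot p+\xi\cdot\dot x|+C|\dot y|$ for every $\dot y$. So $N$ is a gauge by Lemma 2.

Next, the value of $\epsilon$ does not matter. Suppose $Z$ is $M$-sufficient and $\epsilon=\kappa M$ with $\kappa<1$. Cut the path each time it reaches distance $\kappa\ell/2$ from the previous cut. Each complete piece lasts at least $\ell^2/C$, which gives (S1).

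Each piece lies in one of the boxes $(p,c+\ell e,\kappa\ell)$, where $e$ ranges over a fixed finite $\kappa/2$-net of the unit ball. These boxes, with their induced velocities, all define the same $W$ as $P$ does. Adding their gauges and summing over the pieces gives (S2). So we may simply say that $Z$ is *sufficient*.

Now suppose the fibers of a sufficient family have dimension at most $k$. By (D3), apart from a family of lower dimension, it is a finite union of $C^2$ cells whose fibers are graphs of bounded slope over open subsets of coordinate $k$-planes. (Sort the smooth points by the coordinate plane onto which the tangent plane has the largest projection, and then decompose into cells.)

Lemma 4 replaces these cells, one at a time, by families of lower dimension. By descending induction on $k$, the empty family is sufficient. This is (b). For (a), stop the path when it first reaches distance $|\Delta x|$ from its start, and apply (S1). $\square$

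**Lemma 2** *If $H$ is a gauge on a definable set of pairs $(P,e)$, then*

$$N(P,\dot P)=\sup_e\,\inf_{\dot e}H(P,e;\dot P,\dot e)$$

*is a gauge, where an empty supremum is 0.*

PROOF: Take a definable family of curves $P(s)$ and a number $\theta>0$. Wherever $N>0$, use (D2) to choose $e(s)$ at which the infimum is at least $\frac12\min(N,\theta)$. The lifted curves form one definable family, with $\theta$ among its parameters. So $\int\min(N,\theta)\le2\int H\le C$. Now let $\theta\to\infty$. $\square$

**Lemma 3** *Let $f_p:\mathbb R^k\to[0,\infty]$ be a definable family. Suppose that, for all $\theta>0$, every segment parallel to axis $i$ on which $f_p>\theta$ has length at most $C/\theta$. Then there is a definable family of closed sets $X_p$ with empty interior such that $f_p(v)\le C/\operatorname{dist}(v,X_p)$.*

PROOF: By (D3), choose $X_p$ so that on each component of its complement either $f_p=\infty$, or $f_p$ is $C^1$ and $\partial_if_p$ has constant sign. Starting from $v$, in one of the two directions along axis $i$, $f_p$ does not decrease for a distance $\operatorname{dist}(v,X_p)$. Apply the hypothesis to this segment. $\square$

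**Lemma 4** *Let $Z=Z^-\cup\Gamma$ be sufficient. Suppose $\Gamma$ is a $C^2$ cell whose fibers, after a permutation of coordinates, are graphs $\{(v,g_p(v)):v\in U_p\}$, with $U_p$ open in $\mathbb R^k$ and $Dg_p$ uniformly bounded. Then $Z^-\cup\Sigma$ is sufficient for some definable family $\Sigma$ with fibers of dimension less than $k$.*

PROOF: Let $N$ be the gauge for $Z$ with $\epsilon=1/24$.

*Choice of $\Sigma$.* For $z=(v,g_p(v))$ and $i\le k$, put

$$f_i(p,v)=\sup_{r>0}\ \min\Big\{\frac1r,\ \inf_\lambda\big[N(p,z,r;\,0,\partial_iz,\lambda r)+r\lambda^2\big]\Big\},$$

and put $f_i=0$ outside $U_p$. Suppose $f_i>\theta$ on a segment parallel to axis $i$. Choose a definable witness $r(s)<1/\theta$ along it, and take $\lambda=r'/r$. At all but finitely many points, either $N>\theta/2$ along the curve $(p,z(s),r(s))$, or $|(\sqrt{\theta r})'|>\theta/\sqrt8$. Since $N$ is a gauge and $\sqrt{\theta r}\le1$, the segment has length at most $C/\theta$.

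So Lemma 3 applies to $f_i$. By (D1) it also applies to $|\partial_iDg_p|$. We obtain closed sets $X_p$ with empty interior, which we may take to contain the boundary of $U_p$, such that

$$f_i(p,v),\ |D^2g_p(v)|\le C/\operatorname{dist}(v,X_p).$$

Let $\Sigma_p$ be the closure of $\Gamma_p$ with the graph over $U_p\setminus X_p$ removed. It has dimension less than $k$. Following the graph along a shortest segment from $v$ to $X_p$ shows that $\operatorname{dist}(z,\Sigma_p)\le C\operatorname{dist}(v,X_p)$.

*Rescaling.* We show that $Z^-\cup\Sigma$ is $M$-sufficient for a large constant $M$. A path which also stays at distance at least $\ell$ from $\Gamma_p$ is already covered. For any other path the box is *close*, meaning that

$$\operatorname{dist}(c,\Gamma_p)<2\ell,\qquad \operatorname{dist}(c,\Sigma_p)\ge(M-1)\ell.$$

In a close box, use the coordinate $y=(x-c)/\ell$ and divide time by $\ell^2$. The path now lies in the unit ball. If $M$ is large, then over $|v|\le5$ the rescaled $\Gamma_p$ is the graph of a function $g=g_P$ with $|g|,|Dg|\le C$ and $|D^2g|\le1$. At the corresponding original points, $f_i<1/(16\ell)$.

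Let $d(y)\le3$ be the distance from $y$ to the graph, and let $\hat y$ be a nearest point, chosen as a function of $y$. It lies in the part $\Gamma^\circ$ of the graph within $B(0,4)$. Along the path $d$ is bounded away from 0. Let $d_*$ be its maximum.

*Local estimates.* For $z\in\Gamma^\circ$ and $0<r\le16$, say that a subpath is *attached to $(z,r)$* if it lies in $B(z,r)$ and has $d\ge r/24$ throughout. Property (S2) for $Z$ applies to such subpaths. Below, $\tau$ and $\Delta$ refer to the subpath being considered.

Since $f_i<1/(16\ell)$, the infimum in the definition of $f_i$ is less than $1/\ell$ at radius $\ell r$. Rescale the resulting instances of (S2), and take linear combinations over $i$. For each vector $e$ tangent to the graph at $z$, we get a number $\lambda_e$ such that all attached subpaths satisfy

$$\big|\Delta\big(e\cdot y+\tfrac12\lambda_e|y-z|^2\big)\big|\le C|e|(\tau+r^2),\qquad|\lambda_e|\le C|e|r^{-1/2}. \tag{9}$$

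Let $\Theta_z$ be the orthogonal projection onto the tangent space at $z$. The curvature is bounded and $y-\hat y$ is normal at $\hat y$, so on an attached subpath

$$\hat y-z=\Theta_z(y-z)+O(r^2),\qquad |y-z|^2=d^2+|\hat y-z|^2+O(r^3). \tag{10}$$

From (9) and (10),

$$|\Delta\hat y|\le C(\tau+r^{3/2}),\qquad \big|\Delta|y-z|^2-\Delta d^2\big|\le Cr^{1/2}(\tau+r^2). \tag{11}$$

*Summing local estimates.* Let $\Phi$ be an additive function of subpaths. Suppose that for each $(z,r)$ there is a number $\lambda(z,r)$ such that all attached subpaths satisfy

$$|\Phi+\tfrac12\lambda(z,r)\Delta d^2|\le\eta(\tau+r^2),\qquad|\lambda(z,r)|\le\eta r^{-1/2}. \tag{12}$$

We claim that the whole path then satisfies

$$|\Phi|\le C\eta(\tau+d_*^{3/2}). \tag{13}$$

For each power of two $\sigma\le2$, take a maximal $\sigma$-separated set of points $z$ in $\Gamma^\circ$. Take a partition of unity $\psi_z$ on $\Gamma^\circ$, with $\psi_z$ supported in $B(z,2\sigma)$ and Lipschitz with constant $C/\sigma$. For $\sigma\le u<2\sigma$, put $\tilde\lambda(\cdot,u)=\sum_z\psi_z(\cdot)\lambda(z,8\sigma)$. This function is $O(\eta u^{-1/2})$, and its Lipschitz constant in the first argument is $O(\eta u^{-3/2})$. Define

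$$L(y)=\int_0^{d(y)}\tilde\lambda(\hat y,u)\,u\,du,\qquad\text{so that}\quad|L|\le C\eta d^{3/2}.$$

Cut the path into pieces, ending the piece which starts at $y_0$ when it reaches distance $d_0/2$ from $y_0$, where $d_0=d(y_0)$. There are finitely many pieces. By (S1) for $Z$, each except the last has $\tau\ge d_0^2/C$.

Consider a piece from $y_0$ to $y_1$. If $u$ lies between $d_0$ and $d(y_1)$, the corresponding $\sigma$ lies in $(d_0/4,3d_0/2]$. If also $\psi_z(\hat y_0)\ne0$, then the piece is attached to $(z,8\sigma)$. Therefore

$$\int_{d_0}^{d(y_1)}\tilde\lambda(\hat y_0,u)\,u\,du=\tfrac12\lambda_*\Delta d^2,$$

where $\lambda_*$ is a convex combination of numbers for which (12) holds on this piece. This integral differs from $\Delta L$ by at most $C\eta d_0^{1/2}|\Delta\hat y|$. With (11) and (12), we get

$$|\Phi+\Delta L|\le C\eta(\tau+d_0^2).$$

Summing over the pieces proves (13).

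*Proof of (S1).* Let $\Phi=e\cdot\Delta\hat y$ for a fixed unit vector $e$. By (9) applied to $\Theta_ze$, together with (10) and (11), it satisfies (12) with $\eta=C$. So if $|\Delta y|\ge1$, then

$$1\le2d_*+C(\tau+d_*^{3/2}).$$

Hence either $\tau\ge1/C$, or $d_*\ge c_1$ for a constant $0<c_1\le1$. In the second case, some subpath runs between the center and the boundary of a ball of radius $c_1/2$, and stays at distance at least $c_1/2$ from the graph. Then (S1) for $Z$ again gives $\tau\ge1/C$.

*Proof of (S2).* Fix $\dot P$, with $\dot p$ tangent to the cell of parameters over which $\Gamma$ lies. For other $\dot p$ we let the new gauge be infinite on close boxes, which does not affect its integrals. Let $\dot g$ be the derivative of $g_P$ in the direction $\dot P$.

For $|v|\le4$ and $0<r\le16$, put $z=(v,g_P(v))$ and $Q=(p,c+\ell z,\ell r)$. Let $\dot z$ and $\dot Q$ be their derivatives in the direction $(\dot P,\dot v,\dot r)$. Define

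$$N_1(P,\dot P)=\sup_{v,r}\ \inf_{\dot v,\dot r}\ \Big[N(Q,\dot Q)+|\dot v|+\frac{|\dot r|}{\sqrt r}+|\dot g(v)|+|D\dot g(v)|\Big].$$

The last four terms are at most a constant times the total speed of the bounded quantities $v$, $\sqrt r$, $g_P(v)$ and $Dg_P(v)$. So the bracket is a gauge. By Lemma 2, $N_1$ is a gauge on the close boxes, and we extend it by 0 to the others.

Let $\eta>N_1(P,\dot P)$ be finite. Write $y=(y^{(1)},y^{(2)})$ with $y^{(1)}\in\mathbb R^k$, and put

$$a=(I+Dg\,Dg^{\mathrm T})^{-1}\dot g,\qquad L_0(y)=a(y^{(1)})\cdot\big(y^{(2)}-g(y^{(1)})\big).$$

Then $|a|,|Da|\le C\eta$. At $z\in\Gamma^\circ$ the gradient of $L_0$ is $\nu=(-Dg^{\mathrm T}a,a)$, and on an attached subpath $L_0(y)=\nu\cdot(y-z)+O(\eta r^2)$.

Given $(z,r)$, choose $\dot v$ and $\dot r$ so that the bracket is less than $\eta$. By the choice of $a$,

$$\dot z=(\dot v,\,Dg\,\dot v+\dot g)=\nu+e,$$

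where $e$ is tangent at $z$ and $|e|\le C\eta$. From the definition of $W$,

$$W(Q,\dot Q)/\ell^2=W(P,\dot P)/\ell^2+\Delta\Big(\dot z\cdot y+\frac{\dot r}{2r}|y-z|^2\Big).$$

On attached subpaths the left side is at most $\eta(\tau+r^2)$ in absolute value. Subtract (9) for the vector $e$, and use (11). This shows that

$$\Phi=W(P,\dot P)/\ell^2+\Delta L_0$$

satisfies (12), with $\lambda(z,r)=\dot r/r-\lambda_e$ and with $C\eta$ in place of $\eta$.

By (13), and since $|L_0|\le C\eta$, we have $|W(P,\dot P)|/\ell^2\le C\eta(\tau+1)$. Undoing the rescaling of time gives (S2) with the gauge $N+CN_1$. $\square$
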